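\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\uz}{\underline\zeta}
\newcommand{\BB}{\mathfrak B}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{hypo}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{\bf Local convergence of the gradient-like pose and bias observer on SE(3)
when its projective outputs approach the plane at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gradient-like observer of Hua, Hamel, Mahony and Trumpf estimates the pose of
a vehicle and a constant velocity bias from outputs in $\mathbb{RP}^3$. Its known
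stability proofs require the position $p$ to be bounded. We determine its local
behaviour along every motion with bounded continuous velocity, for noise-free
measurements of an observable set of references. The group error and the angular
bias error always converge. The translational bias error converges if
$\int_0^\infty(1+|p|^2)^{-1}dt=\infty$. If this integral is finite, the observer
is locally asymptotically stable exactly when an explicit four-dimensional linear
system is. For planar motions and for motions at constant attitude, divergence of
the integral is necessary as well as sufficient, so that $\sqrt t$ is the critical
power law for the range. Uniform local exponential stability holds if and only if
the projective output of the inertial origin stays, in a uniform time-averaged
sense, away from every line of the plane at infinity. Making one gain grow with
the range restores local exponential convergence for all motions with bounded
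continuous velocity.
\end{abstract}

\section{Introduction}

A pose estimator for a robotic vehicle has to combine velocity measurements, which
are usually biased, with observations of known landmarks and directions. Nonlinear
observers on Lie groups do this with a small state and a simple Lyapunov function.
The complementary filter on $\mathrm{SO}(3)$ \cite{mhp} and the gradient-like
construction \cite{ltm} are the standard models, and observers for the full pose
are given in \cite{vcso,hua11}. In \cite{hhmt}, Hua, Hamel, Mahony and Trumpf treat
landmarks and directions alike as points of the real projective space
$\mathbb{RP}^3$, the directions forming the plane at infinity. They add an
integral estimator for the velocity bias and prove local asymptotic stability,
provided that the vehicle remains in a bounded region.

This proviso is shared by the stronger results now available. Khosravian et al.\
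\cite[Th.~5.3]{ktml} obtain uniform local exponential stability on matrix Lie
groups when the state matrix and its inverse are bounded. The globally
exponentially stable hybrid observers of Wang and Tayebi \cite{wt} assume a
bounded pose. So do the global observers of Chang \cite{chang}, which evolve in
the ambient matrix space. For the variant \cite[Th.~II.15]{chang}, which inverts a
measured pose matrix, that assumption serves only to convert one error norm into
another. Unbounded motion is therefore no obstacle to observability. To our
knowledge, its effect on the gradient bias estimator has not been determined.

The error equations resemble the adaptive systems of Morgan and Narendra
\cite{mn}. Uniform asymptotic stability of these systems is governed by persistent
excitation, and convergence without persistent excitation is studied in \cite{bo}.
Here, however, the regressor is the adjoint map of the pose. It is unbounded, and
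it multiplies the nonlinear terms too. We shall exhibit a motion for which this
regressor satisfies the usual persistent excitation inequality and the observer
nevertheless fails to converge.

In this paper we ask what the observer of \cite{hhmt} does when the vehicle
recedes from its landmarks. The landmark outputs then approach the plane at
infinity, while remaining well defined in the compact space $\mathbb{RP}^3$. The
answer depends on how they approach it. For bounded velocities, exact
measurements and small initial errors, we give necessary and sufficient conditions
for uniform exponential stability (Theorem~\ref{th:uniform}) and for asymptotic
stability (Theorems~\ref{th:basic} and~\ref{th:reduction}). The second condition
involves an auxiliary linear system in general. For planar motions and motions at
constant attitude it reduces to
\begin{equation}\label{test}
\int_0^\infty\frac{dt}{1+|p(t)|^2}=\infty .
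\end{equation}
We also describe the failure. When the line of sight turns slowly, the residual
bias error is asymptotically carried along it by parallel transport. In straight
cruise this residual causes a lasting position error, although the group error
tends to the identity.

Section~\ref{sec:prelim} recalls the observer and derives its error equations.
Section~\ref{sec:stab} proves the sufficiency of \eqref{test} and characterizes
uniform stability. Section~\ref{sec:resid} treats the case where \eqref{test}
fails. A range-dependent gain is proposed in Section~\ref{sec:gain}. Examples and
conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Preliminary material}\label{sec:prelim}

\subsection{Notation}

The pose, with attitude $R\in\mathrm{SO}(3)$ and position $p\in\RR^3$, and the
elements of $\mathfrak{se}(3)$ are written as
\[
X=\begin{bmatrix}R&p\\0&1\end{bmatrix},\qquad
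(a_1,a_2)^\wedge=\begin{bmatrix}(a_1)_\times&a_2\\0&0\end{bmatrix},
\]
where $a_\times$ is the matrix of the cross product by $a$ and
$\mathrm{vex}(a_\times)=a$.

\noindent$\bullet$ Matrices carry the inner product
$\langle M_1,M_2\rangle=\mathrm{tr}(M_1^\top M_2)$ and its norm $\|\cdot\|$. The
orthogonal projection onto $\mathfrak{se}(3)$ is $\mathbf P$. We set
$\mathbf P_a(M)=(M-M^\top)/2$ and $Ad_XU=XUX^{-1}$.

\noindent$\bullet$ A vector $y\in\RR^4$ is split as $y=(\underline y,y_4)$. Points
of $\mathbb{RP}^3$ are represented by unit vectors, and the plane at infinity is
$\{y_4=0\}$.

\noindent$\bullet$ A set has \emph{density} $d$ at a point if the fraction of the
ball of radius $\delta$ about that point which it occupies tends to $d$ as
$\delta\to0$.

\subsection{System equations and measurements}

The vehicle obeys $\dot X=XA$ with $A=(\Omega,V)^\wedge$. The measured velocity is
$A_y=A+b_A$, where $b_A=(b_\Omega,b_V)^\wedge$ is constant and unknown. The outputs
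are
\[
y_i=\frac{X^{-1}\mathring y_i}{|X^{-1}\mathring y_i|},\qquad i=1,\dots,N .
\]
Each reference is either a landmark,
$\mathring y_i=(\mathring p_i,1)/\sqrt{1+|\mathring p_i|^2}$, or a direction,
$\mathring y_i=(\mathring d_i,0)$. The following two assumptions are in force
throughout. The first gathers the three cases of \cite[Assumption~1]{hhmt}.

\begin{hypo}[Observability]\label{as:obs}
There is at least one landmark. Among the directions $\mathring d_i$ and the
differences $\mathring p_i-\mathring p_j$ there are two non-collinear vectors.
\end{hypo}

\begin{hypo}\label{as:vel}
The velocity $A$ is continuous and bounded on $[0,\infty)$.
\end{hypo}

No bound is imposed on $p$. Define
\[
q:=R^\top p,\qquad \sigma:=(1+|p|^2)^{-1/2},\qquad u:=\sigma q .
\]
Then $y_0:=(-u,\sigma)$ is the output that a landmark at the inertial origin would
produce, and $\sigma$ is the sine of its distance to the plane at infinity. Every
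landmark output differs from $y_0$ by a quantity of order $\sigma$. One has
\begin{equation}\label{kin}
|u|^2+\sigma^2=1,\quad \dot q=V-\Omega\times q,\quad
\dot\sigma=-\sigma^2\,u\cdot V,\quad
\dot u=-\Omega\times u+\sigma(I_3-uu^\top)V .
\end{equation}

\subsection{The observer and its error equations}

Let $\hat X$, with components $\hat R$ and $\hat p$, be the pose estimate. Let
$E:=\hat XX^{-1}$, with components $R_e$ and $p_e$, be the group error. Given gains
$k_i>0$, set $e_i:=\hat Xy_i/|\hat Xy_i|=E\mathring y_i/|E\mathring y_i|$ and
\[
\mathcal C(E):=\frac12\sum_i k_i|e_i-\mathring y_i|^2,\qquad
\Delta=(\Omega_\Delta,V_\Delta)^\wedge
:=-\mathbf P\Big(\sum_ik_i(I_4-e_ie_i^\top)\mathring y_ie_i^\top\Big).
\]
By \cite[Lemma~1]{hhmt}, $d\mathcal C(E)[UE]=\langle\Delta,U\rangle$ for all
$U\in\mathfrak{se}(3)$. The observer of \cite[Prop.~1]{hhmt}, with bias gain $k>0$
and $\hat b_A=(\hat b_\Omega,\hat b_V)^\wedge$, is
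\begin{subequations}\label{obs}
\begin{align}
\dot{\hat X}&=\hat X(A_y-\hat b_A)-\Delta\hat X,\label{obsX}\\
\dot{\hat b}_\Omega&=k\hat R^\top\big(\Omega_\Delta+\tfrac12V_\Delta\times\hat p\big),\label{obsO}\\
\dot{\hat b}_V&=k\hat R^\top V_\Delta .\label{obsV}
\end{align}
\end{subequations}
We use the error variables
\[
\theta:=\mathrm{vex}\,\mathbf P_a(R^\top\hat R),\quad \eta:=\hat R^\top p_e,\quad
\omega:=b_\Omega-\hat b_\Omega,\quad v:=b_V-\hat b_V,
\]
and write $\eps:=(|\theta|^2+|\eta|^2)^{1/2}$ and $\nu:=\eps+|\omega|$. Near the
equilibrium $(E,\omega,v)=(I_4,0,0)$, the vector
$x:=(\mathrm{vex}\,\mathbf P_a(R_e),p_e,\omega,v)\in\RR^{12}$ is a coordinate for
the error, and $|x|^2=\eps^2+|\omega|^2+|v|^2$.

Let $H\in\RR^{6\times6}$ be the Hessian at $0$ of
$(a_1,a_2)\mapsto\mathcal C(\exp(a_1,a_2)^\wedge)$, and let $K$ be its lower right
$3\times3$ block. The Lyapunov function of \cite{hhmt} is
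\[
W:=\mathcal C(E)+\frac{|\omega|^2}{k}+\frac{|v|^2}{2k}.
\]

\begin{lem}\label{lem:W}
The matrix $H$ is positive definite, and $\dot W=-\|\Delta\|^2$.
\end{lem}
\begin{proof}
The quadratic form of $H$ at $U=(a_1,a_2)^\wedge$ is
$\sum_ik_i|(I_4-\mathring y_i\mathring y_i^\top)U\mathring y_i|^2$. If it vanishes,
each $\mathring y_i$ is an eigenvector of $U$. The only real eigenvalue of $U$ is
zero, so $a_1\times\mathring d_i=0$ for the directions and
$a_1\times\mathring p_i+a_2=0$ for the landmarks. Assumption~\ref{as:obs} gives
$a_1=0$, and then $a_2=0$.

As in \cite{hhmt}, $\dot E=(Ad_{\hat X}(\omega,v)^\wedge-\Delta)E$. Hence
\[
\dot{\mathcal C}=-\|\Delta\|^2+2\Omega_\Delta\cdot\hat R\omega
+V_\Delta\cdot(\hat Rv+\hat p\times\hat R\omega),
\]
and the last two terms cancel in $\dot W$ by \eqref{obsO} and \eqref{obsV}.
\end{proof}

Fix a compact coordinate neighbourhood $\mathcal N$ of $I_4$ on which $\mathcal C$,
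$\|\Delta\|^2$, $\|E-I_4\|^2$ and $\eps^2$ are bounded by constant multiples of one
another. Fix $0<W_*<\min_{\partial\mathcal N}\mathcal C$, and let
\[
\BB:=\{(E,\omega,v): E\in\mathcal N,\ W<W_*\}.
\]
This bounded neighbourhood of the equilibrium is forward invariant and does not
depend on the motion. All solutions considered below start in $\BB$. Unless stated
otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only
on the references, the gains, $\BB$ and $\sup\|A\|$. In particular, \emph{they do
not depend on the range $|p|$}.

\begin{lem}\label{lem:err}
Let $F:=\hat R^\top V_\Delta$ and $\tau:=2\hat R^\top\Omega_\Delta+F\times\eta$. Then
\begin{subequations}\label{err}
\begin{align}
\dot\theta&=\omega-\tfrac12\tau-\Omega\times\theta+O(\eps\nu)&&=\omega+O(\eps),\label{errT}\\
\dot\eta&=v+q\times\omega-F-(\Omega+\omega)\times\eta&&=v+q\times\omega+O(\eps),\label{errE}\\
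2\dot\omega&=-k(\tau-q\times F),\label{errO}\\
\dot v&=-kF,\label{errV}
\end{align}
\end{subequations}
and
\begin{equation}\label{hess}
(R\tau,RF)=H\,(R\theta,R\eta)+O(\eps^2).
\end{equation}
The remainder bounds use only $E\in\mathcal N$ and the boundedness of $\Omega$ and
$\omega$.
\end{lem}
\begin{proof}
Taylor expansion of $d\mathcal C$ gives
$(2\Omega_\Delta,V_\Delta)=H(\mathrm{vex}\,\mathbf P_a(R_e),p_e)+O(\eps^2)$. This
implies \eqref{hess}, because $R\theta=\mathrm{vex}\,\mathbf P_a(R_e)$ and
$\hat R=R+O(\eps)$. In particular $\tau,F=O(\eps)$. Equation \eqref{obsX} reads
\[
\dot{\hat R}=\hat R(\Omega+\omega)_\times-(\Omega_\Delta)_\times\hat R,\qquad
\dot{\hat p}=\hat R(V+v)-\Omega_\Delta\times\hat p-V_\Delta .
\]
Thus $\tilde R:=R^\top\hat R$ satisfies
$\dot{\tilde R}=\tilde R\Omega_\times-\Omega_\times\tilde R
+\tilde R(\omega-\hat R^\top\Omega_\Delta)_\times$, whose antisymmetric part gives
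\eqref{errT}. Next, $\hat R^\top\hat p=q+\eta$, and the derivative of this vector
is $V+v-F-(\Omega+\omega)\times(q+\eta)$. Subtracting $\dot q$ gives \eqref{errE}.
Inserting $\hat R^\top\hat p=q+\eta$ in \eqref{obsO} gives \eqref{errO}, and
\eqref{obsV} gives \eqref{errV}.
\end{proof}

\section{Stability analysis along unbounded trajectories}\label{sec:stab}

The terms containing $q$ in \eqref{err} are unbounded, so the usual uniform
continuity argument for $\dot W$ is not available. Adding a cross term to $W$ is a
standard alternative, used for instance in \cite{wt,chang}. What is needed here is
a cross term whose derivative contains no unbounded coefficient.

\begin{theo}\label{th:basic}
Under Assumptions~\ref{as:obs} and~\ref{as:vel}, every solution of \eqref{obs}
whose error lies in $\BB$ at a time $t_0\ge0$ satisfies
\begin{gather}
|x(t)|\le C|x(t_0)|\exp\Big(-c\int_{t_0}^t\sigma^2ds\Big),\qquad t\ge t_0,\label{rate}\\
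\int_{t_0}^\infty\nu^2\,dt\le C|x(t_0)|^2 .\label{L2}
\end{gather}
Moreover, $E\to I_4$ and $\omega\to0$. If \eqref{test} holds, then also $v\to0$.
\end{theo}
\begin{proof}
Define
\[
\Psi_1:=\sigma^2(\eta-q\times\theta)\cdot v,\qquad
\Psi_2:=\sigma\,\eta\cdot(u\times\omega)+(u\cdot\theta)(u\cdot\omega)
+\sigma^2\,\theta\cdot\omega .
\]
Both are $O(|x|^2)$. By \eqref{kin} and \eqref{err}, the vector
$\eta-q\times\theta$ is $O(\eps/\sigma)$ and its derivative is $v+O(\eps/\sigma)$.
Therefore
\[
\dot\Psi_1=\sigma^2|v|^2+O(\eps\sigma|v|+\eps^2).
\]
In $\dot\Psi_2$, the derivative $\dot\omega$ occurs only through $\sigma\dot\omega$
and $u\cdot\dot\omega$. Both are $O(\eps)$ by \eqref{errO}. Hence
\begin{align*}
\dot\Psi_2&=(\sigma v+u\times\omega)\cdot(u\times\omega)+(u\cdot\omega)^2
+\sigma^2|\omega|^2+O(\eps\nu)\\
&=|\omega|^2+\sigma v\cdot(u\times\omega)+O(\eps\nu).
\end{align*}
Young's inequality gives
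$\dot\Psi_1+\dot\Psi_2\ge\frac14(|\omega|^2+\sigma^2|v|^2)-C\eps^2$. For a small
constant $\lambda>0$, the function $\mathcal L:=W-\lambda(\Psi_1+\Psi_2)$ thus
satisfies
\begin{equation}\label{strict}
c|x|^2\le\mathcal L\le C|x|^2,\qquad \dot{\mathcal L}\le-c(\nu^2+\sigma^2|v|^2).
\end{equation}
Since $\sigma\le1$, this proves \eqref{rate} and \eqref{L2}.

The function $\mathcal C+|\omega|^2/k$ is integrable by \eqref{L2}. It equals
$W-|v|^2/(2k)$, whose derivative $-\|\Delta\|^2+v\cdot F$ is bounded. By Barbalat's
lemma it tends to zero. The last assertion follows from \eqref{rate}.
\end{proof}

The equilibrium is thus always uniformly stable, and only the convergence of $v$ is
in question. The next lemma shows that, at long range, $v$ is corrected essentially
only along the line of sight.

\begin{lem}\label{lem:slow}
The vector $w:=v-2\sigma\,u\times\omega$ satisfies
\begin{equation}\label{slow}
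\dot w=-k(u\cdot F)\,u+O(\sigma\nu).
\end{equation}
\end{lem}
\begin{proof}
By \eqref{errO},
\[
2\sigma u\times\dot\omega=ku\times(u\times F)+O(\sigma\eps)
=k(u\cdot F)u-k(1-\sigma^2)F+O(\sigma\eps).
\]
Subtract this from $\dot v=-kF$, and use $\frac d{dt}(\sigma u)=O(\sigma)$.
\end{proof}

\begin{theo}\label{th:uniform}
Under Assumptions~\ref{as:obs} and~\ref{as:vel}, the following statements about the
observer \eqref{obs} are equivalent.
\begin{enumerate}
\item[(i)] There are $C_1,c_1>0$ such that $|x(t)|\le C_1e^{-c_1(t-t_0)}|x(t_0)|$
whenever $t\ge t_0\ge0$ and $x(t_0)\in\BB$.
\item[(ii)] For some $\delta>0$, one has $x(t_0+t)\to0$ as $t\to\infty$, uniformly
in $t_0\ge0$ and $|x(t_0)|\le\delta$.
\item[(iii)] There are $T,\mu>0$ such that, for every $t\ge0$ and every unit vector
$a\in\RR^3$,
\begin{equation}\label{PE}
\int_t^{t+T}\big((u\cdot a)^2+\sigma^2\big)\,ds\ge\mu .
\end{equation}
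\end{enumerate}
\end{theo}

The integrand in \eqref{PE} is the squared sine of the distance from $y_0$ to the
projective line $\{y_4=0,\ \underline y\cdot a=0\}$. These lines are exactly the
lines of the plane at infinity. The condition involves neither the gains nor the
references, and it holds for every bounded trajectory.

\begin{proof}
Clearly (i) implies (ii). Assume (ii), with $\delta$ so small that
$\{|x|\le\delta\}\subset\BB$. Choose $T$ such that $|w(t_0+T)|\le\delta/2$ for all
the solutions in (ii). Start at time $t_0$ from $E=I_4$, $\omega=0$, $v=\delta a$.
By \eqref{slow}, \eqref{L2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{lower}
\frac\delta2\le\big|a\cdot(w(t_0+T)-w(t_0))\big|
\le C\delta\Big(\int_{t_0}^{t_0+T}\big((u\cdot a)^2+\sigma^2\big)ds\Big)^{1/2}.
\end{equation}
This is (iii).

Assume (iii), and let the constants depend also on $T$ and $\mu$. Fix $t$ with
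$x(t)\ne0$, and put
\[
J:=[t,t+T+2],\qquad D:=\Big(\int_J(\nu^2+\sigma^2|v|^2)\,ds\Big)^{1/2}.
\]
By \eqref{strict}, $D^2\le C(\mathcal L(t)-\mathcal L(t+T+2))\le C|x(t)|^2$. Choose
$t_1$ in the first unit subinterval of $J$ and $t_2$ in the last one, with
$\nu(t_1),\nu(t_2)\le D$. Since $u\cdot(q\times\omega)=0$, equations \eqref{err}
give
\[
\frac d{ds}\big[(u\cdot\eta)(u\cdot v)\big]=(u\cdot v)^2+O(\eps|x|).
\]
Integration yields $\int_{t_1}^{t_2}(u\cdot v)^2ds\le CD|x(t)|$. Also,
$|v(s)-v(t_2)|\le CD$ on $J$ by \eqref{errV}. As $t_2-t_1\ge T$, condition
\eqref{PE} implies
\[
\mu|v(t_2)|^2\le\int_{t_1}^{t_2}\big((u(s)\cdot v(t_2))^2
+\sigma(s)^2|v(t_2)|^2\big)ds\le CD|x(t)| .
\]
Together with $\nu(t_2)\le D$, this gives
$\mathcal L(t+T+2)\le\mathcal L(t_2)\le CD\,\mathcal L(t)^{1/2}$. The ratio
$r:=\mathcal L(t+T+2)/\mathcal L(t)$ therefore satisfies $r^2\le C(1-r)$. It is
thus bounded by a constant smaller than one, and (i) follows by iteration.
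\end{proof}

\begin{rem}
For a vehicle at rest, take $a\perp q$ in \eqref{lower}. Halving $w$ then takes a
time of at least $c(1+|p|^2)$. The dependence of the rate \eqref{rate} on the range
is therefore of the right order, even for bounded trajectories.
\end{rem}

\section{Residual bias at infinity}\label{sec:resid}

We now suppose that \eqref{test} fails, that is, $\sigma\in L^2(0,\infty)$. Since
$\dot\sigma$ is bounded, $\sigma\to0$. Introduce the linear system on $\RR^4$
\begin{equation}\label{red}
\dot{\uz}=-\phi\,\zeta_4,\qquad \dot\zeta_4=\phi\cdot\uz-\zeta_4,
\qquad\text{where}\quad
\phi:=\frac{\sqrt k\,R^\top p}{\sqrt{1+p^\top K^{-1}p}} .
\end{equation}
The regressor $\phi$ and its derivative are bounded, and $|\phi|$ is bounded away
from zero for large $t$. Two solutions of \eqref{red} satisfy
$\frac d{dt}(\zeta\cdot\zeta')=-2\zeta_4\zeta_4'$. Hence $|\zeta|$ is
non-increasing,
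\begin{equation}\label{redL2}
\int_T^\infty\zeta_4^2\,dt\le\tfrac12|\zeta(T)|^2,
\end{equation}
and $B(\zeta,\zeta'):=\lim_{t\to\infty}\zeta\cdot\zeta'$ exists. This is a positive
semidefinite form on the four-dimensional space of solutions. Its kernel consists
of the solutions that tend to zero. Let $m$ be its rank, and choose solutions
$\zeta^1,\dots,\zeta^m$ with $B(\zeta^i,\zeta^j)=\delta_{ij}$.

Barbalat's lemma gives $\zeta_4\to0$, and then $\dot\zeta_4\to0$ because
$\dot\zeta_4$ is Lipschitz. Every solution of \eqref{red} therefore satisfies
\begin{equation}\label{redlim}
\zeta_4\to0,\qquad\phi\cdot\uz\to0 .
\end{equation}
The vectors $\uz^1,\dots,\uz^m,\phi/|\phi|$ of $\RR^3$ are thus asymptotically
orthonormal, so $m\le2$.

The relevance of \eqref{red} comes from a change of variables that leaves only
square-integrable and integrable remainders.

\begin{lem}\label{lem:normal}
There is an $\RR^4$-valued function $z$ of $(t,x)$, smooth in $x$, such that
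$z=(v,0)+O(\nu)$ and, along solutions of \eqref{obs},
\begin{equation}\label{normal}
\dot{\underline z}=-\phi z_4+g_1,\qquad
\dot z_4=\phi\cdot\underline z-z_4+g_2,\qquad
g_1=O(\sigma\nu+\nu^2),\quad g_2=O(\nu).
\end{equation}
\end{lem}
\begin{proof}
Let $H_{21}$ be the lower left block of $H$, and set
\[
M:=R^\top K^{-1}R,\quad \gamma:=u^\top Mu+\sigma^2,\quad
\xi:=\eta+R^\top K^{-1}H_{21}R\,\theta,\quad \beta:=v-w=2\sigma u\times\omega .
\]
The functions $M$, $\gamma$ and $1/\gamma$ are bounded and have bounded
derivatives. Also $\phi=\sqrt{k/\gamma}\,u$ and $\beta=O(\sigma\nu)$. By
\eqref{hess}, $MF=\xi+O(\eps^2)$. By \eqref{errV} and \eqref{slow},
\[
\dot\beta=-kF+k(u\cdot F)u+O(\sigma\nu).
\]
Taking the scalar product with $Mu$, and using $\sigma^2F=O(\sigma\nu)$, we obtain
\begin{equation}\label{radial}
k\gamma\,(u\cdot F)=k\,u\cdot\xi+Mu\cdot\dot\beta+O(\sigma\nu+\nu^2).
\end{equation}
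Define
\[
\underline z:=w+\frac{Mu\cdot\beta}{\gamma}\,u,\qquad z_4:=\phi\cdot\xi .
\]
Then $z=(v,0)+O(\nu)$. When \eqref{slow} and \eqref{radial} are inserted in
$\dot{\underline z}$, the terms in $\dot\beta$ cancel. What remains is
$-(k/\gamma)(u\cdot\xi)u+O(\sigma\nu+\nu^2)$, which is the first equation of
\eqref{normal}. Finally, $\dot\xi=v+q\times\omega+O(\nu)$ and $\phi$ is parallel to
$q$. Hence $\dot z_4=\phi\cdot v+O(\nu)$, which gives the second equation.
\end{proof}

The comparison of \eqref{normal} with \eqref{red} follows the idea of asymptotic
integration \cite{lev}. Dissipativity takes the place of a dichotomy hypothesis.

\begin{theo}\label{th:reduction}
Let Assumptions~\ref{as:obs} and~\ref{as:vel} hold, and suppose that \eqref{test}
fails. There is a map $\ell:\BB\to\RR^m$ such that the solution of \eqref{obs} with
initial error $x(0)=x_0$ satisfies
\begin{equation}\label{asym}
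v(t)-\sum_{j=1}^m\ell_j(x_0)\,\uz^j(t)\to0,\qquad |v(t)|\to|\ell(x_0)| .
\end{equation}
The map $\ell$ is differentiable at $0$, and its differential there is surjective.
Consequently:
\begin{itemize}
\item if $m=0$, every error starting in $\BB$ converges to zero;
\item if $m\ge1$, the initial errors for which the error converges to zero form a
set of density zero at the equilibrium.
\end{itemize}
\end{theo}

Combined with Theorem~\ref{th:basic}, this covers every motion of bounded
continuous velocity. \emph{The equilibrium is locally asymptotically stable if and
only if \eqref{test} holds or all solutions of \eqref{red} tend to zero.}

\begin{proof}
In this proof the constants may depend on the solutions $\zeta^j$, but not on $T$
or $x_0$. Put
\[
\kappa_T:=\|\sigma\|_{L^2(T,\infty)}+\sum_j\|\zeta^j_4\|_{L^2(T,\infty)},
\]
which tends to zero as $T\to\infty$. By \eqref{L2}, $g_1\in L^1$ and
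$g_2,z_4\in L^2$.

\smallskip\noindent$\bullet$ \emph{Definition of $\ell$.} One has
$\frac d{dt}(z\cdot\zeta^j)=(g_2-2z_4)\zeta_4^j+g_1\cdot\uz^j$, which is
integrable. Set $\ell_j(x_0):=\lim_{t\to\infty}z\cdot\zeta^j$. Applying \eqref{L2}
with $t_0=T$ gives
\begin{equation}\label{tail}
|\ell_j(x_0)-z(T)\cdot\zeta^j(T)|\le C\big(\kappa_T+|x(T)|\big)|x(T)| .
\end{equation}

\noindent$\bullet$ \emph{Asymptotics.} Let
$Q(t):=I_4-\sum_j\zeta^j(t)\zeta^j(t)^\top$. This matrix is bounded. For every
solution $\zeta$ of \eqref{red} one has $Q\zeta\to0$, because
$\zeta-\sum_jB(\zeta,\zeta^j)\zeta^j$ lies in the kernel of $B$. Take the solution
with $\zeta(T)=z(T)$. The bounded function $\chi:=z-\zeta$ satisfies $\chi(T)=0$
and
\[
\frac d{dt}|\chi|^2=-2\chi_4^2+2g_2\chi_4+2g_1\cdot\underline\chi
\le g_2^2+2|g_1||\chi| .
\]
It follows that
\[
\sup_{t\ge T}|\chi|\le\|g_2\|_{L^2(T,\infty)}+2\|g_1\|_{L^1(T,\infty)} .
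\]
So $\limsup_{t\to\infty}|Qz|$ is at most a constant times the right-hand side, for
every $T$. Hence $Qz\to0$, that is, $z-\sum_j\ell_j\zeta^j\to0$. Since $\nu\to0$ by
Theorem~\ref{th:basic}, this proves \eqref{asym}.

\smallskip\noindent$\bullet$ \emph{Differentiability.} For fixed $T$, the map
$x_0\mapsto(z(T)\cdot\zeta^j(T))_j$ is of class $C^1$ and vanishes at $0$. Let
$L_T$ be its differential there. By \eqref{tail} and $|x(T)|\le C|x_0|$,
\[
\limsup_{x_0\to0}\frac{|\ell(x_0)-L_Tx_0|}{|x_0|}\le C\kappa_T .
\]
Thus $\|L_T-L_{T'}\|\le C(\kappa_T+\kappa_{T'})$, and $L_T$ converges to a linear
map $L$. Letting $T\to\infty$ gives $\ell(x_0)=Lx_0+o(|x_0|)$.

\smallskip\noindent$\bullet$ \emph{Surjectivity.} Let $a\in\RR^m$ be a unit vector,
and let $\zeta:=\sum_ja_j\zeta^j$. Prescribe the error $E=I_4$, $\omega=0$,
$v=s\,\uz(T)$ at time $T$. For small $|s|$, this solution extends back to time $0$.
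Its initial error $x_0(s)$ lies in $\BB$, is of class $C^1$ in $s$, and vanishes at
$s=0$. Since $z(T)=(s\,\uz(T),0)$, estimate \eqref{tail} gives
\[
\big|a\cdot Lx_0'(0)-|\uz(T)|^2\big|\le C\kappa_T .
\]
Now $|\uz(T)|\to1$, so $a\cdot Lx_0'(0)\ne0$ for large $T$. No unit vector is
orthogonal to the range of $L$, and $L$ is surjective.

\smallskip
By Theorem~\ref{th:basic} and \eqref{asym}, the error converges to zero exactly
when $\ell(x_0)=0$. Within the ball of radius $\delta$, such points lie at distance
$o(\delta)$ from $\ker L$. If $m\ge1$ this is a proper subspace, so they have
density zero.
\end{proof}

We next evaluate the criterion for two classes of motions. The first contains the
\emph{planar motions}, in which the vehicle turns about a fixed axis and translates
orthogonally to it.

\begin{coro}\label{cor:planar}
Suppose that $a\cdot R^\top p$ is bounded for some constant unit vector $a$. Then
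the equilibrium is locally asymptotically stable if and only if \eqref{test} holds.
\end{coro}
\begin{proof}
Sufficiency is part of Theorem~\ref{th:basic}. If \eqref{test} fails, then
$\phi\cdot a\in L^2$, since it is bounded by a multiple of $\sigma$. Take the
solution of \eqref{red} with $\zeta(T)=(a,0)$. By \eqref{redL2},
$|a\cdot\uz(t)-1|\le\|\phi\cdot a\|_{L^2(T,\infty)}$ for $t\ge T$. The right-hand
side is less than one for large $T$. Hence $m\ge1$, and
Theorem~\ref{th:reduction} applies.
\end{proof}

The second class is defined by the body-frame line of sight $n:=q/|q|$. A vector
field $f(t)$ is \emph{parallel} along the curve $n(t)$ of the unit sphere if
$f\cdot n=0$ and $\dot f=-(\dot n\cdot f)\,n$.

\begin{coro}\label{cor:transport}
Suppose that \eqref{test} fails and that $\dot n\in L^2(T_0,\infty)$ for some
$T_0$. Then $m=2$. For each $x_0\in\BB$ there is a parallel field $f$, of length
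$|\ell(x_0)|$, such that $v(t)-f(t)\to0$.
\end{coro}
\begin{proof}
For a solution of \eqref{red}, put $\alpha:=n\cdot\uz$. Then
\[
\frac d{dt}(\zeta_4\alpha)
=|\phi|\alpha^2-\zeta_4\alpha+\zeta_4\,\dot n\cdot\uz-|\phi|\zeta_4^2 .
\]
Integrate, and use \eqref{redL2}, Young's inequality and the lower bound on
$|\phi|$. This gives $\|\alpha\|_{L^2(T,\infty)}\le C|\zeta(T)|$ for all large $T$.
Let $f_1,f_2$ be orthonormal parallel fields. Since $f_i\perp\phi$,
\[
\frac d{dt}(f_i\cdot\uz)=-(\dot n\cdot f_i)\,\alpha .
\]
So $f_i\cdot\uz$ converges, and its variation on $[T,\infty)$ is at most
$C|\zeta(T)|\,\|\dot n\|_{L^2(T,\infty)}$. For large $T$, no nonzero solution with
$\uz(T)\perp n(T)$ and $\zeta_4(T)=0$ can then tend to zero. Hence $m=2$. Finally,
$\alpha\to0$ by \eqref{redlim}, so every $\uz$ is asymptotic to a parallel field.
The assertion on $v$ follows from \eqref{asym}.
\end{proof}

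\begin{rem}\label{rem:class}
If $\dot q$ is bounded, then $|\dot n|$ is bounded by a multiple of $\sigma$
wherever $|p|\ge1$. For such motions, \eqref{test} is therefore again necessary and
sufficient for local asymptotic stability. They include all motions at constant
attitude, for which $\dot q=V$. They also include all motions with constant $A$,
for which $\ddot q=-\Omega\times\dot q$. In this class and in that of
Corollary~\ref{cor:planar}, a range of order $t^{\varrho}$ gives local asymptotic
stability exactly when $\varrho\le1/2$.
\end{rem}

Since $E\to I_4$ in all cases, one might hope that the residual bias does not
affect the pose estimate. However, $\hat X-X=(E-I_4)X$, and $X$ is unbounded.

\begin{propo}\label{prop:offset}
Let $\Omega=0$, let $V\ne0$ be constant, and put $a:=V/|V|$. Let $G_0$ be the upper
left $3\times3$ block of $H^{-1}$, and let $G:=R^\top G_0R$. For every initial
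error in $\BB$, $v$ converges to a vector $v_\infty\perp a$, and
\begin{equation}\label{offset}
\lim_{t\to\infty}\frac1t\int_0^tR^\top(\hat p-p)\,ds
=2\,\big(G(a\times v_\infty)\big)\times a .
\end{equation}
This limit is nonzero for a set of initial errors of density one at the
equilibrium. For these initial errors, $\hat p-p$ does not tend to zero.
\end{propo}
\begin{proof}
Here $q=q(0)+tV$, so $n\to a$ and $|\dot n|$ decays at least like $t^{-2}$.
Parallel fields therefore converge, and Corollary~\ref{cor:transport} gives
$v\to v_\infty\perp a$.

Write $[f]:=\lim_{t\to\infty}t^{-1}\int_0^tf\,ds$ when the limit exists. If $f$
converges, then $[\dot f]=0$ and, by integration by parts, $[t\dot f]=0$. In
particular $[tg]=0$ for every $g\in L^1$. By \eqref{L2}, this applies to all terms
that are $O(\nu^2)$. Since $v$, $\theta$ and $\eta$ converge, equations
\eqref{errV}, \eqref{errT} and \eqref{errE} give, in this order,
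\[
[tF]=0,\qquad [t(2\omega-\tau)]=0,\qquad [V\times t\omega]=-v_\infty .
\]
Equation \eqref{errO} implies
$2V\cdot\dot\omega=-kV\cdot\tau+kV\cdot(q(0)\times F)$. As $\omega\to0$, we get
$[V\cdot t\tau]=0$, and so $[V\cdot t\omega]=0$. Thus
\[
[t\tau]=2[t\omega]=2\,V\times v_\infty/|V|^2 .
\]
Inverting \eqref{hess} yields $[t\theta]=G[t\tau]$. On the other hand,
$\hat p=\hat R(q+\eta)$ and $R^\top\hat R=I_3+\theta_\times+O(\eps^2)$, so
\[
R^\top(\hat p-p)=t\theta\times V+O(t\eps^2)+o(1).
\]
This proves \eqref{offset}. The scalar product of its right-hand side with
$v_\infty$ is $2(a\times v_\infty)^\top G(a\times v_\infty)$, which is positive
unless $v_\infty=0$. Theorem~\ref{th:reduction}, with $m=2$, completes the proof.
\end{proof}

\begin{rem}
In \cite{hhmt}, anti-windup terms are added to \eqref{obsO} and \eqref{obsV}. They
vanish while $|\hat b_\Omega|\le\delta_\Omega$ and $|\hat b_V|\le\delta_V$. If the
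true biases satisfy these bounds strictly, the terms vanish on $\BB$ for small
$W_*$. All the preceding results then hold for that version too.
\end{rem}

\section{Observer design with a range-dependent bias gain}\label{sec:gain}

Estimate \eqref{rate} suggests multiplying the translational bias gain by the
squared range. This quantity is directly measured, since
$y_{j,4}^{-2}=1+|p-\mathring p_j|^2$ for any landmark $j$. A decreasing gain could
increase the Lyapunov function, so we take a running maximum. Fix a landmark $j$,
and replace \eqref{obsV} by
\begin{equation}\label{newV}
\dot{\hat b}_V=k_V(t)\,\hat R^\top V_\Delta,\qquad
k_V(t):=k\max_{0\le s\le t}y_{j,4}(s)^{-2}.
\end{equation}

\begin{theo}\label{th:gain}
Under Assumptions~\ref{as:obs} and~\ref{as:vel}, every solution of \eqref{obsX},
\eqref{obsO} and \eqref{newV} with initial error in $\BB$ satisfies
\[
\|\hat X(t)-X(t)\|+\|\hat b_A(t)-b_A\|\le C\,(1+|p(0)|+t)\,e^{-ct}\,|x(0)|,
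\qquad t\ge0 .
\]
\end{theo}
\begin{proof}
The logarithm of $1+|p-\mathring p_j|^2$ is Lipschitz in time, and so is its
running maximum. Hence, with derivatives understood almost everywhere,
\[
k_V\ge k,\qquad 0\le\dot k_V\le Ck_V,\qquad
c\,\sigma^{-2}\le k_V\le C(1+|p(0)|+t)^2 .
\]
Let $\bar W:=\mathcal C+|\omega|^2/k+|v|^2/(2k_V)$. The computation of
Lemma~\ref{lem:W} gives $\dot{\bar W}\le-\|\Delta\|^2$, and
$\bar W(0)\le W(0)<W_*$. So $E$ stays in $\mathcal N$, $\omega$ stays bounded, and
the solution exists for all time. Lemma~\ref{lem:err} holds with $k_V$ in place of
$k$ in \eqref{errV}. Define
\[
\pi_1:=v/k_V,\qquad\pi_2:=2\omega/k+q\times\pi_1 .
\]
The terms $q\times F$ cancel in the derivative of $\pi_2$:
\[
\dot\pi_1=-F-\frac{\dot k_V}{k_V}\pi_1,\qquad
\dot\pi_2=-\tau+\Big(\dot q-\frac{\dot k_V}{k_V}q\Big)\times\pi_1 .
\]
Since $|\pi_1|/\sigma\le C|v|/\sqrt{k_V}$, the four vectors $\pi_1$, $\pi_2$,
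$\dot\pi_1$ and $\dot\pi_2$ are $O(\bar W^{1/2})$. The function
$\Psi:=\eta\cdot\pi_1+\theta\cdot\pi_2$ is therefore $O(\bar W)$, and
\begin{align*}
\dot\Psi&=(v+q\times\omega)\cdot\pi_1+\omega\cdot\pi_2+O(\eps\bar W^{1/2})\\
&=2(\bar W-\mathcal C)+O(\eps\bar W^{1/2})\ \ge\ \bar W-C\eps^2 .
\end{align*}
For small $\lambda>0$, the function $\bar W-\lambda\Psi$ is comparable to $\bar W$
and its derivative is at most $-\lambda\bar W$. Thus
$\bar W(t)\le Ce^{-2ct}|x(0)|^2$. The claim follows from $|v|^2\le2k_V\bar W$ and
$\hat X-X=(E-I_4)X$.
\end{proof}

The gain $k_V$ is bounded on bounded trajectories and unbounded otherwise. The pose
correction $\Delta$ is unchanged.

\section{Examples}\label{sec:ex}

Let the vehicle travel along a straight line while spinning at a constant rate:
\[
p(t)=ta,\qquad R(t)=\exp(t\Omega_\times),\qquad |a|=1 .
\]
Condition \eqref{test} fails, and the line of sight is $n=\exp(-t\Omega_\times)a$.
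All three values of $m$ occur along this one path.

\begin{itemize}
\item \emph{Case 1: $\Omega\times a=0$.} The line of sight is constant, and $m=2$
by Corollary~\ref{cor:transport}. The residual bias error ranges over the plane
orthogonal to $a$.

\item \emph{Case 2: $\Omega\ne0$ and $\Omega\cdot a=0$.} The output $y_0$
approaches a line at infinity and runs along it. The proof of
Corollary~\ref{cor:planar} gives $m\ge1$. By \eqref{redlim}, every solution of
\eqref{red} has $\dot\uz\to0$ and $n\cdot\uz\to0$. Since $n$ sweeps a great circle
in each period, the component of $\uz$ orthogonal to $\Omega$ tends to zero. Hence
$m=1$, and the residual bias error lies along the spin axis.

\item \emph{Case 3: $\Omega\times a\ne0$ and $\Omega\cdot a\ne0$.} The line of
sight runs periodically along a circle that spans $\RR^3$. Since
$uu^\top+\sigma^2I_3\succeq nn^\top$, condition \eqref{PE} holds. The equilibrium
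is uniformly locally exponentially stable although the range grows linearly, and
$m=0$.
\end{itemize}

Case 2 is the example announced in the introduction. The mean $\bar q$ of $q$ over a
period $[t,t+T]$, with $T=2\pi/|\Omega|$, is bounded uniformly in $t$. By Jensen's
inequality there is a $\mu>0$ such that, for all $t\ge0$ and all
$U=(a_1,a_2)^\wedge$,
\[
\frac1T\int_t^{t+T}\|Ad_{X(s)}U\|^2ds
\ge2|a_1|^2+|a_2+\bar q\times a_1|^2\ge\mu\|U\|^2 .
\]
The regressor $Ad_X$ thus satisfies the persistent excitation inequality, and yet
the equilibrium is not asymptotically stable.

\section{Conclusions}\label{sec:concl}

For the pose and bias observer of \cite{hhmt}, the assumption of a bounded
trajectory has been replaced by necessary and sufficient conditions for local
asymptotic stability and for uniform local exponential stability. They apply to all
motions of bounded continuous velocity. The only possible failure of the error
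system is a residual translational bias of dimension one or two, asymptotically
orthogonal to the line of sight. It occurs already in straight cruise, where it
leaves a position offset. A gain computed from the fourth coordinate of one
landmark output removes it. All results are local and assume noise-free
measurements. The effect of noise on the range-dependent gain is not studied here.

\begin{thebibliography}{99}
\bibitem{mhp} R. Mahony, T. Hamel, and J.-M. Pflimlin, ``Nonlinear complementary
filters on the special orthogonal group,'' \emph{IEEE Trans. Automatic Control},
vol.~53, pp.~1203--1218, 2008.

\bibitem{ltm} C. Lageman, J. Trumpf, and R. Mahony, ``Gradient-like observers for
invariant dynamics on a Lie group,'' \emph{IEEE Trans. Automatic Control}, vol.~55,
pp.~367--377, 2010.

\bibitem{vcso} J.~F. Vasconcelos, R. Cunha, C. Silvestre, and P. Oliveira, ``A
nonlinear position and attitude observer on SE(3) using landmark measurements,''
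\emph{Systems \& Control Letters}, vol.~59, pp.~155--166, 2010.

\bibitem{hua11} M.-D. Hua, M. Zamani, J. Trumpf, R. Mahony, and T. Hamel,
``Observer design on the Special Euclidean group SE(3),'' in \emph{Proc. IEEE Conf.
on Decision and Control and European Control Conf.}, 2011.

\bibitem{hhmt} M.-D. Hua, T. Hamel, R. Mahony, and J. Trumpf, ``Gradient-like
observer design on the Special Euclidean group SE(3) with system outputs on the
real projective space,'' in \emph{Proc. IEEE Conf. on Decision and Control},
pp.~2139--2145, 2015. arXiv:1505.05450.

\bibitem{ktml} A. Khosravian, J. Trumpf, R. Mahony, and C. Lageman, ``Observers for
invariant systems on Lie groups with biased input measurements and homogeneous
outputs,'' \emph{Automatica}, vol.~55, pp.~19--26, 2015. Numbering follows
arXiv:1507.03770.

\bibitem{wt} M. Wang and A. Tayebi, ``On the design of hybrid pose and
velocity-bias observers on Lie group SE(3),'' arXiv:1805.00897, 2018.

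\bibitem{chang} D.~E. Chang, ``Design of globally exponentially convergent
continuous observers for velocity bias and state for systems on real matrix
groups,'' arXiv:1909.10179, 2019.

\bibitem{mn} A.~P. Morgan and K.~S. Narendra, ``On the stability of nonautonomous
differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$,''
\emph{SIAM J. Control and Optimization}, vol.~15, pp.~163--176, 1977.

\bibitem{bo} N. Barabanov and R. Ortega, ``On global asymptotic stability of SPR
adaptive systems without persistent excitation,'' in \emph{Proc. IEEE Conf. on
Decision and Control}, 2017.

\bibitem{lev} N. Levinson, ``The asymptotic nature of solutions of linear systems
of differential equations,'' \emph{Duke Mathematical Journal}, vol.~15,
pp.~111--126, 1948.
\end{thebibliography}
\end{document}
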